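# THE PRICE OF INTERIORITY IN LIPSCHITZ CONVEX MINIMIZATION IS CUBIC AT FIXED ACCURACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interior method evaluates the objective only at feasible points. We determine how many oracle calls this restriction can cost when a convex function, Lipschitz on a finite-dimensional normed space, is minimized to a fixed accuracy over a known bounded convex set. We construct simplices, with the maximum norm, on which every interior method needs $D$ calls, even if it is randomized, while a randomized method that queries slightly outside the set needs $O(D^{1/3})$. On these simplices we find the whole tradeoff between calls and permitted infeasibility, up to a logarithm. Conversely, for every set and norm there is a Bregman proximal distance for which the basic interior subgradient scheme needs at most the cube of the unrestricted complexity, up to logarithms, a fourth power of the inverse accuracy, and a constant factor in the accuracy. The simplices have dimension $\exp(O(D\log D))$. A gap with exponent $3/2$, up to logarithms, occurs in dimension polynomial in $D$.

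**Key words.** convex optimization, interior subgradient algorithms, proximal distances, oracle complexity, randomized smoothing

**AMS subject classifications.** 90C25, 90C60, 68Q25

## 1. Introduction.

Let $C\subset\mathbb R^n$ be a nonempty, bounded, open convex set. We are interested in the problem

$$\text{(P)}\qquad f_*=\min\{f(x)\mid x\in\overline C\},$$

where $f:\mathbb R^n\to\mathbb R$ is convex and Lipschitz for a given norm. The set and the norm are known, and $f$ is available through an oracle that returns its value and a subgradient.

Auslender and Teboulle [1] developed a general theory of the scheme

$$x^k\in\operatorname{argmin}\{\lambda_k\langle g^{k-1},x\rangle+d(x,x^{k-1})\mid x\in\overline C\},\qquad g^{k-1}\in\partial f(x^{k-1}), \tag{1.1}$$

in which a proximal distance $d$ reflects the geometry of $C$ and keeps the iterates inside it. For smooth objectives they also gave an accelerated method, the improved interior gradient algorithm (IGA), whose gradients are all taken at points of $C$.

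Their program raises a basic question. If $d$ may be adapted to $C$ in the best possible way, is anything lost by never looking outside $\overline C$? We show that something is lost, and we determine the exponent of the largest possible loss at fixed accuracy.

### 1.1. Motivation and related works.

The classical results suggest that interiority is free. On $\ell_p$ balls, the lower bounds of Nemirovski and Yudin [14] are matched by deterministic methods with feasible queries. Braun, Guzmán, and Pokutta [4] showed that randomization does not improve the order of these bounds. Related results for smooth objectives are given in [7, 11]. Much less is understood when the feasible set is not a ball of the norm in which the regularity of $f$ is measured; see [8, 10].

In online optimization, where the objective changes at each step, Srebro, Sridharan, and Tewari [18] proved that mirror descent with a suitable kernel is nearly optimal in very general geometries. Mirror descent is the Bregman case of (1.1); see [2]. Online lower bounds do not automatically apply to (P), because all the answers must now come from one function. Sridharan [19] studies the relation between the two settings and obtains lower bounds for (P) from statistical measures of complexity, which can be much smaller than the online ones.

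To our knowledge, no polynomial separation between feasible and unrestricted queries was known for (P). Nor was a bound known, for arbitrary sets and norms, on the first complexity in terms of the second.

Several of our tools come from earlier work.

- Hiding a chain of random affine functions from an algorithm is a standard method going back to [13, 14].
- Randomized smoothing was combined with acceleration by Duchi, Bartlett, and Wainwright [9]. A cube root appears in the bounds of Bubeck et al. [5] on the number of parallel rounds. Those works reduce the number of rounds, whereas we reduce the total number of calls.
- D'Aspremont [6] observed that gradient errors measured against the feasible set do not accumulate under acceleration.
- The rank in section 5 is the sequential fat-shattering dimension of Rakhlin, Sridharan, and Tewari [16]. Our counting argument for it follows [3, 12, 16].
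- Building a kernel from a martingale inequality is an idea of Pisier [15], used for mirror descent in [18].

### 1.2. Main contributions and summary of results.

Normalize the Lipschitz constant of $f$ and the diameter of $C$ to be at most one. Let $N_s(\varepsilon)$ be the least number of calls with which a randomized method reaches expected accuracy $\varepsilon$ when its queries stay within distance $s$ of $\overline C$. Thus $N_0$ is the complexity of interior methods, in the widest sense, and $N_\infty$ is the unrestricted complexity. The output must always be feasible.

(a) *A cubic separation.* For each $D\ge2$ there is a simplex, with the maximum norm, for which

$$N_0(1/16)\ge D,\qquad N_\infty(\varepsilon)=O(D^{1/3}\varepsilon^{-10/3}).$$

For $0<s\le1$, the number $N_s(1/16)$ is of order $\min\{D,(D/s^2)^{1/3}\}$, up to a logarithmic factor. On a larger simplex of the same kind these bounds remain true, and deterministic methods need $D$ calls wherever they query. See Theorem 4.1.

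(b) *A separation in polynomial dimension.* For a suitable norm and polytope in dimension $O(D^4\ln D)$, interior methods need $D$ calls at accuracy $1/40$, while $O(D^{2/3}\ln^{1/3}D)$ unrestricted calls suffice at any fixed accuracy. See Theorem 4.2.

(c) *A converse for every set and norm.* Put $M=1+N_\infty(\varepsilon/72)$. There is a Bregman proximal distance, depending on $\varepsilon$, for which (1.1) reaches accuracy $\varepsilon$ in

$$O\big(M^3\varepsilon^{-4}\ln^2(2M/\varepsilon)\big)$$

iterations. By (a), the exponent $3$ cannot be lowered, for (1.1) or for any other interior method. See Theorem 5.1.

The method that beats all interior methods in (a) is the IGA recursion of [1], fed with averages of subgradients sampled around its iterates. Section 2 gives the lower bound mechanism, and section 3 analyzes this method. The two examples are in section 4 and the converse is in section 5. All our bounds count oracle calls only.

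### 1.3. Notation.

The given norm is $\|\cdot\|$, its dual is $\|\cdot\|_*$, and the Euclidean norm is $|\cdot|$. We follow [17] for convex analysis. The symbols $\sigma_1,\sigma_2,\dots$ denote signs, which are independent and uniform whenever they are random. Constants in $O(\cdot)$ are absolute.

We use the Azuma–Hoeffding inequality in the following form: if $X$ is a sum of $m$ martingale differences, each bounded by $b$ in absolute value, then

$$\mathbb P(|X|\ge t)\le2\exp\big(-t^2/(2mb^2)\big). \tag{1.2}$$

## 2. A general framework for lower bounds.

After a translation and a scaling, we may work under the following assumptions:

(A1) $0\in\overline C$, and $\|x-y\|\le1$ for all $x,y\in\overline C$;

(A2) $f$ is convex and $1$-Lipschitz on $\mathbb R^n$ for $\|\cdot\|$.

An oracle for $f$ is a Borel map $x\mapsto(f(x),f'(x))$ with $f'(x)\in\partial f(x)$. In particular, $\|f'(x)\|_*\le1$. For $s\in[0,\infty]$, let $Q_s$ be the set of points within distance $s$ of $\overline C$.

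**Definition 2.1.** *A method with budget $N$ and tolerance $s$ consists of a random seed and $N+1$ measurable rules. For $i\le N$, the $i$th rule maps the seed and any list of $i-1$ answers to a query $x^i\in Q_s$. The last rule maps the seed and any list of $N$ answers to an output $x^{N+1}\in\overline C$.*

*We write $N_s(\varepsilon)$ for the least budget of such a method satisfying $\mathbb Ef(x^{N+1})-f_*\le\varepsilon$ for every $f$ as in* (A2) *and every oracle for $f$. We write $N_{\rm det}(\varepsilon)$ for the corresponding number for deterministic methods with $s=\infty$.*

All our lower bounds use one construction. Fix an integer $M\ge1$ and $\theta\in(0,1/2]$, and set $\gamma=\theta/(2M)$.

**Definition 2.2.** *A chain of length $M$ and margin $\theta$ is a list of affine, $\frac12$-Lipschitz functions $l_1,\dots,l_M$ with $|l_j(0)|\le\frac12$, for which some $\bar x\in\overline C$ satisfies $l_j(\bar x)\le-\theta$ for all $j$.*

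Given a chain, put

$$\varphi_i(x)=\max\Big\{\|x\|-2,\ \max_{j\le i}\,(l_j(x)-j\gamma)\Big\}.$$

Let $f_i$ be the convolution of $\varphi_i$ with a fixed even $C^\infty$ probability density supported in the ball of radius $\gamma/4$. Then $f_i$ satisfies (A2), is $C^\infty$, depends only on $l_1,\dots,l_i$, and obeys

$$\varphi_i\le f_i\le\varphi_i+\gamma/4.$$

Take a method with budget $M-1$ and fix its seed. Its *staged run* $x^1,\dots,x^M$ is obtained by answering the $i$th query with the value and gradient of $f_i$. Note that $x^i$ depends only on $l_1,\dots,l_{i-1}$.

**Lemma 2.1.** *Suppose that the staged run satisfies*

$$|l_j(x^i)|<\gamma/4\quad\text{whenever } 1\le i\le j\le M\text{ and }\|x^i\|\le5. \tag{2.1}$$

*Then it is the run of the method on $f=f_M$, and $f(x^M)-f_*>\theta/2$.*

*Proof.* Let $j>i$ and $\|y-x^i\|\le\gamma/2$. If $\|x^i\|\le5$, then (2.1) gives

$$l_j(y)-j\gamma<\gamma/2-(i+1)\gamma<l_i(y)-i\gamma.$$

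If $\|x^i\|>5$, the bound $l_j(y)\le(1+\|y\|)/2$ gives

$$\|y\|-2-(l_j(y)-j\gamma)\ge(\|y\|-5)/2+\gamma>0.$$

In both cases $\varphi_M(y)=\varphi_i(y)$. Hence $f_M=f_i$ near $x^i$, and the two runs agree by induction on $i$.

The output belongs to $\overline C$, so (2.1) yields

$$f(x^M)\ge l_M(x^M)-M\gamma>-\gamma/4-\theta/2.$$

On the other hand, $\|\bar x\|-2\le-1\le-\theta-\gamma$. Therefore $f_*\le\varphi_M(\bar x)+\gamma/4\le-\theta-3\gamma/4$. □

**Proposition 2.1.** *Let $l_1,\dots,l_M$ be a random chain of margin $\theta$ on a finite probability space, adapted to a filtration $(\mathcal G_j)_{j=0}^M$. Suppose that for every $j$ and every fixed $x\in Q_s$ with $\|x\|\le5$,*

$$\mathbb P\big(|l_j(x)|\ge\gamma/4\ \big|\ \mathcal G_{j-1}\big)\le\frac1{2M^2}. \tag{2.2}$$

*Then $N_s(\theta/4)\ge M$.*

*Proof.* Fix a method with budget $M-1$, and fix its seed. For $i\le j$, the point $x^i$ of the staged run is $\mathcal G_{j-1}$-measurable, so (2.2) applies to it when $\|x^i\|\le5$. There are at most $M^2$ pairs $(i,j)$. Thus (2.1) holds with probability at least $1/2$.

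By Lemma 2.1, the error averaged over the chain exceeds $\theta/4$. Averaging also over the seed, we find one chain on which the expected error exceeds $\theta/4$. Smaller budgets are covered by adding unused queries. □

## 3. An accelerated gradient method with exterior queries.

Let $u$ be a centered random vector with a $C^1$ density $p$. Suppose that $r,J,R>0$ satisfy

$$\mathbb E\|u\|\le r,\qquad\int|\langle\nabla p(z),w\rangle|\,dz\le J|w|\quad\forall w\in\mathbb R^n,\qquad\max_{x\in\overline C}|x|\le R. \tag{3.1}$$

Define $F(x)=\mathbb Ef(x+u)$. The descent inequality for $F$ involves both norms, and this is the source of the cube root.

**Lemma 3.1.** *The function $F$ is convex and differentiable, with $\nabla F(x)=\mathbb Ef'(x+u)$. It satisfies $f\le F\le f+r$ and*

$$F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\frac J2\,|y-x|\,\|y-x\|. \tag{3.2}$$

*Proof.* The function $f$ is Lipschitz and differentiable almost everywhere, so dominated convergence gives the gradient formula. The bounds on $F$ follow from Jensen's inequality and (A2). Furthermore,

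$$\|\nabla F(y)-\nabla F(x)\|_*=\Big\|\int f'(z)\,[p(z-y)-p(z-x)]\,dz\Big\|_*\le\int|p(z-y)-p(z-x)|\,dz\le J|y-x|.$$

Integrating this estimate along the segment from $x$ to $y$ proves (3.2). □

The following algorithm uses the three sequences of IGA [1, section 5], with Euclidean projection.

**Exterior sampling algorithm (ESA).** Choose integers $K,m\ge1$. Set $c=J\sqrt K/R$ and $x^0=z^0=0$. For $k=0,\dots,K-1$, let $\alpha_k=2/(k+2)$, draw fresh independent copies $u^{k,1},\dots,u^{k,m}$ of $u$, and compute

$$\begin{aligned}
y^k&=(1-\alpha_k)x^k+\alpha_kz^k,\\
G^k&=\frac1m\sum_{i=1}^mf'(y^k+u^{k,i}),\\
z^{k+1}&=\operatorname{argmin}\Big\{(k+1)\langle G^k,z\rangle+\frac c2|z-z^k|^2\ \Big|\ z\in\overline C\Big\},\\
x^{k+1}&=(1-\alpha_k)x^k+\alpha_kz^{k+1}.
\end{aligned}$$

The points $x^k,y^k,z^k$ all lie in $\overline C$. Only the $Km$ queries may leave it. The sampling error is measured by

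$$\rho(m)=\sup_{\|g_1\|_*,\dots,\|g_m\|_*\le1}\ \mathbb E\max_{x\in\overline C}\Big|\sum_{i=1}^m\sigma_i\langle g_i,x\rangle\Big|.$$

**Theorem 3.1.** *Under* (A1), (A2), *and* (3.1), *ESA satisfies*

$$\mathbb Ef(x^K)-f_*\le\frac{2RJ}{K^{3/2}}+r+\frac{4\rho(m)}m.$$

*Proof.* Let $x^*$ solve (P). Set $A_k=k(k+1)/2$, $\Delta_k=z^{k+1}-z^k$, and

$$\delta_k=\max_{x\in\overline C}|\langle G^k-\nabla F(y^k),x\rangle|.$$

We have $x^{k+1}-y^k=\alpha_k\Delta_k$, $A_{k+1}\alpha_k=k+1$, and $A_{k+1}\alpha_k^2\le2$. Since $z^k$ and $z^{k+1}$ are feasible, $\|\Delta_k\|\le1$. Thus (3.2) and the convexity of $F$ give

$$A_{k+1}F(x^{k+1})\le A_kF(x^k)+(k+1)F(x^*)+(k+1)\langle\nabla F(y^k),z^{k+1}-x^*\rangle+J|\Delta_k|.$$

The optimality condition for $z^{k+1}$ gives

$$(k+1)\langle G^k,z^{k+1}-x^*\rangle\le\frac c2\big(|x^*-z^k|^2-|x^*-z^{k+1}|^2-|\Delta_k|^2\big).$$

Replacing $\nabla F(y^k)$ by $G^k$ in the first inequality costs at most $2(k+1)\delta_k$. We combine the two inequalities, use $J|\Delta_k|-\frac c2|\Delta_k|^2\le J^2/(2c)$, and sum over $k$:

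$$A_K\big(F(x^K)-F(x^*)\big)\le\frac{cR^2}2+\frac{KJ^2}{2c}+2\sum_{k<K}(k+1)\delta_k=RJ\sqrt K+2\sum_{k<K}(k+1)\delta_k.$$

Conditionally on $y^k$, the vector $G^k$ averages $m$ independent, identically distributed vectors in the dual unit ball, with mean $\nabla F(y^k)$. Symmetrization with an independent copy of this sample gives $\mathbb E\delta_k\le2\rho(m)/m$. Now divide by $A_K\ge K^2/2$ and use $f\le F\le f+r$. □

**Corollary 3.1.** *Let $0<\varepsilon\le1$ and $m=\lceil(48/\varepsilon)^2\rceil$. If $r\le\varepsilon/3$ and $\rho(m)\le4\sqrt m$, then ESA reaches expected accuracy $\varepsilon$ with $m\lceil(6RJ/\varepsilon)^{2/3}\rceil$ calls.*

## 4. The price of interiority: Examples.

### 4.1. A simplex with the maximum norm.

Fix integers $D\ge2$ and $B\ge160D^3$. Consider the complete rooted tree of depth $D$ in which each internal node has $B$ children. Let $V$ be the set of nodes other than the root, and equip $\mathbb R^V$ with $\|\cdot\|_\infty$.

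For $w\in V$, let $\chi_w\in\mathbb R^V$ be the indicator of the path from the root to $w$, with $w$ included. Define

$$\overline C_{D,B}=\operatorname{conv}\big(\{0\}\cup\{\chi_w\mid w\in V\}\big).$$

The vectors $\chi_w$ form a basis of $\mathbb R^V$. Hence this set is a simplex with nonempty interior $C_{D,B}$, and it satisfies (A1).

In barycentric coordinates, a point $x$ of the simplex is a probability distribution on the nodes, and $x(v)$ is the mass of the subtree rooted at $v$. In particular, $x\ge0$, and the coordinates of $x$ at the children of any node sum to at most one.

**Lemma 4.1.** *For $\overline C_{D,B}$ one has $\rho(m)\le4\sqrt m$.*

*Proof.* The expectation defining $\rho(m)$ is convex in each $g_i$. We may therefore take $g_i$ to be a coordinate vector, at a node $v_i$ say, its sign being absorbed by $\sigma_i$. The maximum over $x$ is attained at some $\chi_w$.

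Number the nodes in depth-first order. The subtree rooted at $v_i$ is then an interval $[\beta_i,\beta_i']$, and

$$\sum_i\sigma_i\chi_w(v_i)=\sum_{i:\,\beta_i\le w}\sigma_i-\sum_{i:\,\beta'_i<w}\sigma_i.$$

As $w$ varies, each sum on the right runs through partial sums of the $\sigma_i$ in a fixed order. By Doob's $L^2$ inequality, the expected maximum of its absolute value is at most $2\sqrt m$. □

We next define random chains. Let $Mm\le D$ and let $v_0$ be the root. For $t=1,\dots,D$, choose $(v_t,w_t)$ uniformly among the ordered pairs of distinct children of $v_{t-1}$. Put

$$l_j(x)=\frac1{4m}\sum_{t=(j-1)m+1}^{jm}\big(x(w_t)-x(v_t)\big),\qquad j=1,\dots,M, \tag{4.1}$$

and let $\mathcal G_j$ be generated by the first $jm$ pairs. These functions are linear and $\frac12$-Lipschitz, and $l_j(\chi_{v_D})=-1/4$. They form a chain of margin $1/4$.

**Lemma 4.2.** *Let $x\in\overline C_{D,B}$, $\|u\|_\infty\le s$, and $\gamma,s>0$. Then*

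$$\mathbb P\big(|l_j(x)|\ge\gamma/8\mid\mathcal G_{j-1}\big)\le\frac4{\gamma B},\qquad
\mathbb P\big(|l_j(u)|\ge\gamma/8\mid\mathcal G_{j-1}\big)\le2\exp\Big(-\frac{m\gamma^2}{32s^2}\Big).$$

*Proof.* Given the first $t-1$ pairs, the nonnegative variables $x(v_t)$ and $x(w_t)$ have mean at most $1/B$. Thus $\mathbb E(|l_j(x)|\mid\mathcal G_{j-1})\le1/(2B)$, and Markov's inequality gives the first bound.

Given the same pairs, $v_t$ and $w_t$ are exchangeable. Hence $l_j(u)$ is a sum of $m$ martingale differences bounded by $s/(2m)$, and (1.2) gives the second bound. □

**Theorem 4.1.** *For $\overline C_{D,B}$ with the maximum norm, and $0<\varepsilon\le1$, the following hold.*

(i) *One has $N_0(1/16)\ge D$ and $N_0(\varepsilon)\le\lceil D/\varepsilon^2\rceil$.*

(ii) *For $0<s\le\infty$ and $\bar s=\min\{s,5\}$,*

$$N_s(1/16)\ge\min\bigg\{D,\ \bigg\lfloor\frac1{16}\Big(\frac D{\bar s^2\ln(8D^2)}\Big)^{1/3}\bigg\rfloor\bigg\}.$$

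(iii) *For $0<s\le\infty$ and $r=\min\{s,\varepsilon/3\}$,*

$$N_s(\varepsilon)=O\big(\varepsilon^{-8/3}(D/r^2)^{1/3}\big).$$

*In particular, $N_\infty(\varepsilon)=O(D^{1/3}\varepsilon^{-10/3})$, independently of $B$.*

(iv) *If in addition $B>(81D)^D$, then $N_{\rm det}(1/16)\ge D$.*

*Proof.* Throughout the proof, $\theta=1/4$ and $\gamma=1/(8M)$.

(i) Take $M=D$ and $m=1$ in (4.1). Since

$$\frac4{\gamma B}=\frac{32M}B\le\frac1{5M^2}, \tag{4.2}$$

Lemma 4.2 gives (2.2) for $s=0$. Proposition 2.1 proves the lower bound.

For the upper bound, the simplex lies in the Euclidean ball of radius $\sqrt D$, and $|f'(x)|\le\|f'(x)\|_1\le1$. The classical projected subgradient method therefore has error at most $\sqrt{D/k}$ after $k$ calls.

(ii) Let $M$ be the stated lower bound. We may assume $M\ge1$. Take $m=\lfloor D/M\rfloor\ge D/(2M)$.

Since $0\in\overline C_{D,B}$, every point of $Q_s$ of norm at most $5$ has the form $x+u$ with $x\in\overline C_{D,B}$ and $\|u\|_\infty\le\bar s$. Inequality (4.2) still holds, and

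$$\frac{m\gamma^2}{32\bar s^2}\ge\frac D{4096M^3\bar s^2}\ge\ln(8D^2).$$

The two probabilities in Lemma 4.2 thus sum to at most $1/(5M^2)+1/(4M^2)$. This proves (2.2), and Proposition 2.1 applies.

(iii) Let the coordinates of $u$ be independent, with density

$$\psi(t)=r^{-1}\cos^2\big(\pi t/(2r)\big)\quad\text{for }|t|\le r,\qquad\psi(t)=0\quad\text{otherwise}.$$

This density is $C^1$ and even, and $\int_{-r}^r(\psi')^2/\psi=\pi^2/r^2$. The variables $(\psi'/\psi)(u(v))$ are independent and centered. The product density $p$ therefore satisfies

$$\int|\langle\nabla p,w\rangle|=\mathbb E\Big|\sum_{v\in V}w(v)\frac{\psi'}{\psi}(u(v))\Big|\le\frac\pi r|w|.$$

Moreover $\|u\|_\infty\le r$, however large $V$ is. Thus (3.1) holds with $J=\pi/r$ and $R=\sqrt D$, and all queries of ESA belong to $Q_s$. Lemma 4.1 and Corollary 3.1 give the bound.

(iv) Fix a deterministic method with budget $D-1$. Take $M=D$ and $m=1$, and choose the pairs in (4.1) during the staged run.

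Once the first $j-1$ pairs are chosen, the points $x^1,\dots,x^j$ are determined. Divide $[-5,5]$ into $81D$ intervals of equal length, which is less than $\gamma$. Classify each child $v$ of $v_{j-1}$ by the intervals containing the numbers $x^i(v)$, for those $i\le j$ with $\|x^i\|_\infty\le5$.

There are at most $(81D)^D$ classes, so two distinct children belong to the same class. Take these as $v_j$ and $w_j$. The resulting chain satisfies (2.1), and by Lemma 2.1 the error exceeds $1/8$. □

Since $N_s\le N_0$, parts (i)–(iii) determine $N_s(1/16)$ for $0<s\le1$ up to a factor $O(\ln^{1/3}D)$. Up to logarithms, infeasible queries begin to help when their distance from the set exceeds $1/D$.

The separation also affects the exponent of efficiency estimates that are uniform over a family of sets.

**Corollary 4.1.** *Fix $q\ge10$, and consider the sets $D^{-1/q}\,\overline C_{D,160D^3}$, $D\ge2$, with the maximum norm. As $\varepsilon\to0$, the supremum of $N_0(\varepsilon)$ over this family is of exact order $\varepsilon^{-q}$, with constants depending on $q$. The supremum of $N_\infty(\varepsilon)$ is $O(\varepsilon^{-q/3})$.*

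*Proof.* Accuracy $\varepsilon$ on the scaled set is equivalent to accuracy $\varepsilon D^{1/q}$ on the original set. No call is needed if $D\ge\varepsilon^{-q}$. For smaller $D$, Theorem 4.1 gives the upper bounds

$$O(D^{1-2/q}\varepsilon^{-2})=O(\varepsilon^{-q})\quad\text{and}\quad O(D^{1/3-10/(3q)}\varepsilon^{-10/3})=O(\varepsilon^{-q/3}).$$

For the lower bound, take $D=\lfloor(16\varepsilon)^{-q}\rfloor$. □

### 4.2. A polytope in polynomial dimension.

The preceding gap is a power of the logarithm of the dimension. A random projection produces a gap that is a power of the dimension itself.

**Theorem 4.2.** *For every $D\ge2$ there are $n=O(D^4\ln D)$, a norm on $\mathbb R^n$, and a full-dimensional polytope satisfying* (A1), *such that*

$$N_0(1/40)\ge D,\qquad N_\infty(\varepsilon)=O\big(D^{2/3}(\ln D)^{1/3}\varepsilon^{-10/3}\big)\quad\text{for }0<\varepsilon\le1.$$

*Proof.* Take $B=160D^3$, so that $\ln|V|=O(D\ln D)$, and put $\zeta=1/(100D)$. Let $A$ be a matrix with $n'$ rows and columns $a_v$, $v\in V$, whose entries are independent and uniform in $\{\pm1/\sqrt{n'}\}$.

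Conditionally on $a_v$, the number $(A^TA\chi_w-\chi_w)(v)$ is a sum of at most $n'D$ independent signs divided by $n'$. By (1.2) and a union bound, whenever $n'>2D\zeta^{-2}\ln(2|V|^2)$ some realization satisfies

$$\|A^TAx-x\|_\infty\le\zeta\qquad\forall x\in\overline C_{D,B}. \tag{4.3}$$

Fix such a realization with $n'=O(D^4\ln D)$. Identify the range of $A$ isometrically with Euclidean space $\mathbb R^n$, where $n\le n'$, and define

$$\|y\|=\|A^Ty\|_\infty,\qquad C=\tfrac12A(C_{D,B}).$$

The set $C$ is open and has diameter at most $1/2+\zeta\le1$. The dual unit ball is $\operatorname{conv}\{\pm a_v\}$.

*Lower bound.* Use the functions $y\mapsto l_j(A^Ty)$ from (4.1), with $M=D$ and $m=1$. At $\frac12A\chi_{v_D}$ their values are at most $-1/8+\zeta/4\le-1/10$. Hence they form a chain with $\theta=1/10$ and $\gamma=1/(20D)$.

For $y\in\overline C$, (4.3) gives $A^Ty=x+u$ with $x\in\overline C_{D,B}$ and $\|u\|_\infty\le\zeta/2$. We have $|l_j(u)|\le\zeta/4<\gamma/8$ and $4/(\gamma B)=1/(2D^2)$. Lemma 4.2 therefore yields (2.2), and Proposition 2.1 gives $N_0(1/40)\ge D$.

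*Upper bound.* By (4.3), $|A\chi_w|^2\le D(1+\zeta)$, so we may take $R=\sqrt D$. Subgradients have Euclidean norm at most one. If $\varepsilon<1/D$, the projected subgradient bound $\lceil D/\varepsilon^2\rceil$ already implies the assertion. Assume therefore that $\varepsilon\ge1/D$.

Let $u=\tau\xi$, where $\xi$ is a standard Gaussian vector in $\mathbb R^n$ and $\tau=\varepsilon/(3\sqrt{2\ln(2|V|)})$. Since $|a_v|=1$, the usual bound on a Gaussian maximum gives $\mathbb E\|u\|\le\varepsilon/3$. Condition (3.1) holds with $r=\varepsilon/3$ and $J=1/\tau$.

Every vector in the dual unit ball has the form $Ag$ with $\|g\|_1\le1$. Thus Lemma 4.1 and (4.3) give $\rho(m)\le2\sqrt m+m\zeta/2$. For $m=\lceil(48/\varepsilon)^2\rceil\le(48D)^2$, this is at most $4\sqrt m$. Corollary 3.1 now applies, with $RJ=O(D\sqrt{\ln D}/\varepsilon)$. □

## 5. Interior subgradient methods with a cubic guarantee.

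We return to an arbitrary norm and an arbitrary set satisfying (A1). The converse has three steps. A fast unrestricted method rules out certain deep trees of linear functionals. The absence of these trees gives a martingale inequality. That inequality produces a kernel for (1.1).

Fix $0<\varepsilon\le1$, and set

$$\eta=\varepsilon/9,\qquad M=1+N_\infty(\varepsilon/72).$$

The number $M$ is finite, as the projected subgradient method shows.

**Definition 5.1** (see [16]). *A nonempty set $Y\subset\overline C$ shatters a tree of depth $T$ if there are vectors $a_t$ in the dual unit ball and real numbers $b_t$, $1\le t\le T$, both depending only on $\sigma_1,\dots,\sigma_{t-1}$, with the following property. For each $\sigma\in\{\pm1\}^T$, some $x_\sigma\in Y$ satisfies*

$$\sigma_t(\langle a_t,x_\sigma\rangle-b_t)\ge\eta,\qquad t=1,\dots,T.$$

*The rank $\operatorname{rk}Y$ is the supremum of such $T\ge0$. We set $\operatorname{rk}\emptyset=-1$.*

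Both signs must be realized at every node, so (A1) forces $|b_t|\le1$.

**Lemma 5.1.** *Let $m=\lceil4608M^2\eta^{-2}\ln(4M^2)\rceil$ and $\kappa=Mm$. Then $\operatorname{rk}\overline C<\kappa$.*

*Proof.* Otherwise $\overline C$ shatters a tree of depth $Mm$. Draw the signs at random and put

$$l_j(x)=\frac1{2m}\sum_{t=(j-1)m+1}^{jm}\sigma_t\big(b_t-\langle a_t,x\rangle\big),\qquad j=1,\dots,M.$$

Evaluation at $x_\sigma$ shows that this is a chain of margin $\theta=\eta/2$. Thus $\gamma=\eta/(4M)$. Let $\mathcal G_j$ be generated by the first $jm$ signs.

For $\|x\|\le5$, the value $l_j(x)$ is a sum of $m$ martingale differences bounded by $3/m$. By (1.2),

$$\mathbb P\big(|l_j(x)|\ge\gamma/4\mid\mathcal G_{j-1}\big)\le2\exp\Big(-\frac{m\eta^2}{4608M^2}\Big)\le\frac1{2M^2}.$$

Proposition 2.1 gives $N_\infty(\varepsilon/72)\ge M$, contrary to the definition of $M$. □

Let $S(w)=\max_{x\in\overline C}\langle w,x\rangle$. By a *walk* we mean the following experiment. Take a finite binary tree in which every internal node has two children and is labeled by a vector of the dual unit ball. Descend from the root according to random signs $\sigma_1,\dots,\sigma_\tau$ until a leaf is reached, and let $a_1,\dots,a_\tau$ be the labels met. Leaves may have different depths, and $\tau=0$ is allowed.

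**Lemma 5.2.** *Every walk satisfies*

$$\mathbb E\Big[S\Big(\sum_{t\le\tau}\sigma_ta_t\Big)-4\eta\tau\Big]\le\Gamma:=\frac{5\kappa}\eta\ln\frac{4\kappa}{\eta^2}.$$

*Proof.* For nonempty $Y\subset\overline C$ and $\|a\|_*\le1$, define

$$b(Y,a)=\sup\big\{\beta\ \big|\ \operatorname{rk}\{x\in Y\mid\langle a,x\rangle\ge\beta\}=\operatorname{rk}Y\big\}\in[-1,1].$$

Put $b(\emptyset,a)=0$. We claim that for nonempty $Y$, both sets

$$Y^\pm(a)=\{x\in Y\mid\pm(\langle a,x\rangle-b(Y,a))>3\eta\}$$

have smaller rank than $Y$. For $Y^+(a)$ this follows from the definition of $b(Y,a)$. The set $\{x\in Y\mid\langle a,x\rangle\ge b(Y,a)-\eta\}$ has the same rank as $Y$. If $Y^-(a)$ did too, we could join their trees under a root labeled $(a,b(Y,a)-2\eta)$. Then $Y$ would shatter a tree of depth $\operatorname{rk}Y+1$, which is impossible.

A *record* $e$ is a set of at most $\kappa$ positive integers, each carrying a sign. Along the walk, define $Y_1=\overline C$ and $b_t^e=b(Y_t,a_t)$. If $t\in e$, let $Y_{t+1}=Y_t^\pm(a_t)$, with the sign carried by $t$. Otherwise let $Y_{t+1}=Y_t$. For fixed $e$, the number $b_t^e$ lies in $[-1,1]$ and depends only on $\sigma_1,\dots,\sigma_{t-1}$.

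Give $e$ the weight $\omega_e=3^{-\kappa}\prod_{t\in e}(1+t)^{-2}$. A record can be encoded by $\kappa$ signed integers, padded with zeros. Since $\sum_{j\in\mathbb Z}(1+|j|)^{-2}<3$, we get $\sum_e\omega_e\le1$. By the inequality $\cosh z\le\exp(z^2/2)$,

$$Z_t=\sum_e\omega_e\exp\Big(\eta\sum_{i\le t}\sigma_ib_i^e-\frac{\eta^2t}2\Big)$$

is a positive supermartingale up to the bounded stopping time $\tau$. Consequently $\mathbb E\ln Z_\tau\le0$.

Now fix an outcome of the walk and a point $x\in\overline C$. Build a record successively by including $t$ whenever $|\langle a_t,x\rangle-b(Y_t,a_t)|>3\eta$, with the sign of this difference. Then $x$ stays in $Y_t$, and each inclusion lowers the rank. There are thus at most $\kappa$ inclusions, and at each of them the difference is at most $2$ in absolute value. For this record,

$$\begin{aligned}
\sum_{t\le\tau}\sigma_t\langle a_t,x\rangle&\le3\eta\tau+2\kappa+\sum_{t\le\tau}\sigma_tb_t^e\\
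&\le\frac72\eta\tau+2\kappa+\frac{\ln Z_\tau+\kappa\ln3+2\kappa\ln(1+\tau)}\eta.
\end{aligned}$$

The last expression does not depend on $x$, so it bounds $S(\sum_{t\le\tau}\sigma_ta_t)$. With $\lambda=4\kappa/\eta^2\ge4$, we have $\ln(1+\tau)\le\ln\lambda+\tau/\lambda$. The expectation in the statement is therefore at most

$$2\kappa+\frac{\kappa\ln3+2\kappa\ln\lambda}\eta\le\Gamma.\qquad\square$$

**Lemma 5.3.** *There is a strictly convex $C^\infty$ function $U:\mathbb R^n\to\mathbb R$ such that $S\le U\le S+2\Gamma$ and*

$$U(w-g)\le U(w)-\langle\nabla U(w),g\rangle+8\eta\qquad\forall w\in\mathbb R^n,\ \|g\|_*\le1. \tag{5.1}$$

*Proof.* Define

$$U_0(w)=\sup\ \mathbb E\Big[S\Big(w+\sum_{t\le\tau}\sigma_ta_t\Big)-4\eta\tau\Big],$$

where the supremum is over all walks. This function is convex. The trivial walk gives $U_0\ge S$, while subadditivity of $S$ and Lemma 5.2 give $U_0\le S+\Gamma$. Joining two arbitrary walks under a root labeled $g$ shows that

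$$\tfrac12U_0(w+g)+\tfrac12U_0(w-g)\le U_0(w)+4\eta. \tag{5.2}$$

Let $U(w)=\mathbb EU_0(w+\xi)$, where $\xi$ is a nondegenerate centered Gaussian vector with $\mathbb E\|\xi\|_*\le\Gamma$. Then $U$ is convex and $C^\infty$, and it satisfies (5.2). Since $S$ is convex and $1$-Lipschitz for $\|\cdot\|_*$, we have $S\le U\le S+2\Gamma$. Combining (5.2) for $U$ with $U(w+g)\ge U(w)+\langle\nabla U(w),g\rangle$ proves (5.1).

Finally, suppose that $U(w+v)+U(w-v)=2U(w)$ for some $w$ and some $v\ne0$. The second difference of $U_0$ with step $v$ is continuous and nonnegative, and one of its Gaussian averages vanishes. It therefore vanishes everywhere. Thus $U_0(jv)+U_0(-jv)=2U_0(0)$ for all integers $j\ge1$. The left side is at least $j(S(v)+S(-v))$, which tends to infinity because $C$ is open. This contradiction proves strict convexity. □

We use the following facts from [17, Theorems 26.1 and 26.5]. If $U$ is finite, differentiable, and strictly convex on $\mathbb R^n$, then its conjugate $h$ is strictly convex and $C^1$ on $\operatorname{int}\operatorname{dom}h$, and has no subgradients elsewhere. Moreover, $\nabla U$ is a bijection from $\mathbb R^n$ onto $\operatorname{int}\operatorname{dom}h$, with inverse $\nabla h$.

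**Theorem 5.1.** *Let the norm and the set $C$ satisfy* (A1). *Let $0<\varepsilon\le1$ and $M=1+N_\infty(\varepsilon/72)$. There are an integer*

$$K=O\big(M^3\varepsilon^{-4}\ln^2(2M/\varepsilon)\big)$$

*and a Legendre function $h$ with domain $\overline C$, bounded on $\overline C$, with the following property. Let*

$$d(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle.$$

*For every $f$ satisfying* (A2), *the scheme* (1.1) *with $\lambda_k=1$ and $x^0=\operatorname{argmin}h$ stays in $C$ and satisfies*

$$f\Big(\frac1K\sum_{k=0}^{K-1}x^k\Big)-f_*\le\varepsilon.$$

*In particular, $N_0(\varepsilon)\le K$ and $N_{\rm det}(\varepsilon)\le K$. In neither of these two bounds can the exponent $3$ of $M$ be replaced by a smaller constant.*

*Proof.* Let $h$ be the conjugate of the function $U$ of Lemma 5.3. The bounds $S\le U\le S+2\Gamma$ show that $-2\Gamma\le h\le0$ on $\overline C$ and that $h=+\infty$ elsewhere. By the facts just recalled, the iterates are

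$$x^k=\nabla U(w^k)\in C,\qquad w^k=-\sum_{i<k}g^i.$$

Let $x^*$ solve (P). Summing (5.1) and using $U(0)\le2\Gamma$, we obtain

$$\langle w^K,x^*\rangle\le S(w^K)\le U(w^K)\le2\Gamma-\sum_{k<K}\langle g^k,x^k\rangle+8\eta K.$$

By convexity,

$$f\Big(\frac1K\sum_{k<K}x^k\Big)-f_*\le\frac1K\sum_{k<K}\langle g^k,x^k-x^*\rangle\le\frac{2\Gamma}K+8\eta.$$

For $K=\lceil2\Gamma/\eta\rceil$, the right side is at most $9\eta=\varepsilon$. Since $\kappa=O(M^3\varepsilon^{-2}\ln(2M))$, this $K$ has the stated order.

For the last assertion, take $\varepsilon=1/16$ and the simplices of Theorem 4.1(iv). There $M=O(D^{1/3})$, while both $N_0(1/16)$ and $N_{\rm det}(1/16)$ are at least $D$. □

*Remark* 5.1. The function $d$ of Theorem 5.1 is a proximal distance in the sense of [1, Definition 2.1]. It is finite on $\overline C\times C$ and satisfies the three point identity, and $C$ is bounded. Hence the pair $(d,d)$ belongs to the class $\mathcal F(\overline C)$ of [1]. The cubic guarantee is thus attained within the self-proximal part of that framework. The proof gives no efficient way to compute $h$.

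*Remark* 5.2. The hard objectives of section 2 are $C^\infty$ with Lipschitz gradients, but the Lipschitz constants of these gradients are not bounded uniformly in $D$. We do not settle whether a polynomial separation exists for the class defined only by a given Lipschitz constant of the gradient. Nor do we determine the best power of $\varepsilon$ in Theorem 5.1, or whether the cubic gap can occur in dimension polynomial in $D$.
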